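\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bg}{{\bf g}}
\newcommand{\Dir}{{\rm Dir}}
\newcommand{\Beta}{{\rm Beta}}
\newcommand{\pf}{{\it Proof:} }
\newcommand{\qed}{\hfill\rule{1.1ex}{1.1ex}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{The Law of the Limit in Distributed Averaging and Optimization\\ Over Dependent Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Aghajan and Touri proved that the distributed subgradient method converges to a random optimizer over history-dependent networks that are balanced in conditional expectation. We ask whether a scheduler that watches the past can steer the law of this limit. For their token algorithm, and for a large family of one-way protocols, we show that the weights of the agents in the consensus value are exactly uniform on the simplex, for every connected graph and every adaptive schedule. We then determine all balanced pairwise protocols whose weights have a schedule-independent law. Asymmetric gossip is one of them only when its mixing weight is $1/2$. For protocols that can be steered, we prove exponential concentration, with the optimal exponent when the mean network is symmetric, and a central limit theorem for asymmetric gossip that is uniform over schedules. Finally, we express the random optimizer through these weights, up to an error that vanishes with the step-sizes.
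\end{abstract}

\section{Introduction}
In distributed optimization, $n$ agents minimize a sum $F(z)=\sum_{i=1}^nf_i(z)$ of privately known functions by exchanging estimates over a network. The basic method alternates local averaging with local subgradient steps \cite{NO}. When messages travel in one direction only, the averaging matrices do not preserve the network average, and one usually settles for preserving it in expectation \cite{FZ,MBF}. Aghajan and Touri \cite{AT} showed that preservation in \emph{conditional} expectation suffices for convergence, however the network depends on the past. Their leading example is an algorithm in which a token walks on a graph and a fair coin decides the direction of each message.

Two random objects appear in \cite{AT} without further description. One is the optimizer $z^*$ on which the agents agree. The other is the stochastic vector $\pi$ that gives the weight of each agent in the consensus value. Balance fixes the mean of $\pi$, but it leaves the scheduler much freedom. For instance, the scheduler may isolate an agent for as long as that agent holds an extreme value. It is natural to ask what this freedom can do to the laws of $\pi$ and $z^*$.

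Even for independent and identically distributed (i.i.d.) gossip, the available results concern the first two moments. Formulas and bounds for the variance of the consensus value are given in \cite{FZ,TJ,PTJ}, and \cite{PTJ} lists its distribution as an open problem. Frasca and Hendrickx \cite{FH} proved a graph-independent variance bound of order $1/n$, and Berenbrink et al.\ \cite{BCG} computed the variance for two one-way models on regular graphs. These results give tail bounds through Chebyshev's inequality. For dependent networks, Touri and Langbort \cite{TL} proved that the averaging dynamics converges. The central limit theorem of \cite{MBF} describes fluctuations around an isolated optimizer, and does not address which optimizer is selected.

Exact laws are known for other products of i.i.d.\ stochastic matrices. Dirichlet limits were found in \cite{CL} and characterized by an invariance condition in \cite{McK}. They also arise in mass exchange models with beta distributed proportions \cite{KQS}, and converse statements for synchronous exchange on $\mathbb Z$ are proved in \cite{MZ}. Closest to our first result is the observation in \cite{IKR} that the exponential law is stationary for a mean-field model in which a trader gives away half of its wealth. For non-random weights, independence of the limit from the order of the updates is studied in \cite{CBL}.

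In this paper, we show that the token algorithm cannot be steered at all: $\pi$ is uniform on the simplex, and it stays so if the token is replaced by any adaptive scheduler. The reason is geometric. Each message cuts a simplex into two pieces of equal volume, and the coin selects one of them. We classify the pairwise protocols that cannot be steered, bound the power of the scheduler over the others, and transfer the conclusions to $z^*$.

Section~\ref{sec:main} states the results and some of their implications. Section~\ref{sec:exact} derives the exact laws, and Section~\ref{sec:conc} proves the concentration and limit theorems. Section~\ref{sec:opt} treats the optimization dynamics, and Section~\ref{sec:end} concludes.

\textbf{Notation and Basic Terminology:} Let $n\geq2$ and $[n]=\{1,\ldots,n\}$. We write $e$ for the all-one vector, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. The simplex of stochastic vectors in $\R^n$ is $\Delta$. The law on $\Delta$ with density proportional to $\prod_ip_i^{a-1}$ is $\Dir(a)$, so $\Dir(1)$ is uniform. By convention, $\Dir(\infty)$ and $\Beta(\infty,\infty)$ are the point masses at $e/n$ and $1/2$. For $\bx\in(\R^m)^n$, let $\bar\bx=\frac1n\sum_i\bx_i$ and $V(\bx)=\sum_i\|\bx_i-\bar\bx\|^2$. The subdifferential of $f$ is $\partial f$.

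\section{Problem Formulation and Main Results}\label{sec:main}
\subsection{General Framework}
Let $\{W(t)\}_{t\ge1}$ be random $n\times n$ matrices adapted to a filtration $\{\F(t)\}$, and let $\hat W(t)=\E[W(t)\mid\F(t-1)]$. The dynamics of \cite{AT} is
\begin{align}\label{eq:main}
\bx(t+1)=W(t+1)\bx(t)-\alpha(t)\bg(t),
\end{align}
where $\bx(0)\in(\R^m)^n$ is deterministic and $\bg_i(t)\in\partial f_i(\bx_i(t))$ is $\F(t)$-measurable. We set $\Phi(t,s)=W(t)\cdots W(s+1)$ and $\Phi(s,s)=I$. The following three assumptions are those of \cite{AT}.

\begin{assumption}[Balance]\label{as:bal}
Almost surely, every $W(t)$ is row-stochastic and every $\hat W(t)$ is column-stochastic.
\end{assumption}

\begin{assumption}[Conditional $B$-Connectivity]\label{as:con}
There are $\gamma\in(0,1)$ and an integer $B\ge1$ such that the following hold almost surely. All $w_{ii}(t)$ exceed $\gamma$. For every $k\ge0$, the edges $(j,i)$ such that $\E[w_{ij}(t)\mid\F(kB)]>\gamma$ for some $kB<t\le(k+1)B$ contain a spanning rooted tree.
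\end{assumption}

\begin{assumption}[Objective and Step-size]\label{as:obj}
Each $f_i:\R^m\to\R$ is convex and $L$-Lipschitz, and $\mathcal Z=\arg\min F$ is non-empty. The step-sizes are deterministic and positive, $\alpha(t)=O(t^{-\beta})$ for some $\beta>0$, $\alpha(t)/\alpha(t+1)\to1$, $\sum_t\alpha(t)=\infty$, and $A\triangleq\sum_t\alpha^2(t)<\infty$.
\end{assumption}

Under Assumptions~\ref{as:bal}--\ref{as:obj}, all $\bx_i(t)$ converge almost surely to a common random point $z^*\in\mathcal Z$ \cite[Theorem 1]{AT}.

We say that the network \emph{reaches consensus} if, for every $s$, almost surely $\Phi(t,s)\to e\pi^T(s)$ for some random $\pi(s)\in\Delta$. We write $\pi=\pi(0)$. Under Assumption~\ref{as:bal}, $e^T\Phi(t,0)$ is a bounded martingale, so $\E[\pi]=e/n$. Assumptions~\ref{as:bal} and \ref{as:con} imply consensus, but our results on $\pi$ need no rate of connectivity.

\subsection{Our Contribution}
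We call $\{W(t)\}$ a \emph{splitting network} if it is generated as follows. At time $t$, a vector $p(t)\in\Delta$ is selected in any way, possibly at random and depending on the past. Then a receiver $r(t)$ is drawn with
\[\Pr(r(t)=i\mid\F(t-1),p(t))=p_i(t),\]
and $W(t)$ is the identity matrix with row $r(t)$ replaced by $p^T(t)$. Both $p(t)$ and $r(t)$ are $\F(t)$-measurable. Since $\hat w_{ij}(t)=\E[p_i(t)p_j(t)\mid\F(t-1)]$ for $i\ne j$, Assumption~\ref{as:bal} holds. If $p(t)=(e_i+e_j)/2$, a fair coin decides which of $i$ and $j$ moves to their midpoint.

\begin{theorem}\label{thm:exact}
Consider a splitting network in which, almost surely, the pairs $\{i,j\}$ with $\sum_tp_i(t)p_j(t)=\infty$ form a connected graph on $[n]$. Then the network reaches consensus, and every $\pi(s)$ is uniform on $\Delta$ and independent of $\F(s)$.
\end{theorem}

To see how special this is, fix a connected graph $G$ on $[n]$. A \emph{pairwise protocol} assigns to each edge $\{i,j\}$, $i<j$, the law of a random pair $(u,v)\in[0,1)^2$ with $\E[u]=\E[v]>0$. Activating the edge performs
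\[(x_i,x_j)\mapsto\big((1-u)x_i+ux_j,\ vx_i+(1-v)x_j\big).\]
A \emph{schedule} activates one edge per round, in any history-dependent way, and almost surely activates every edge infinitely often. Given $\F(t-1)$ and the active edge, $(u,v)$ has the law assigned to that edge. Such a network satisfies Assumption~\ref{as:bal} and, as we will see, reaches consensus. Let $\mu_{ij}$ be the stationary law of the recursion
\begin{align}\label{eq:R}
R\mapsto(1-u)R+v(1-R)
\end{align}
on $[0,1]$. This is the law of the weight of $i$ when $i$ and $j$ are the only agents.

\begin{theorem}\label{thm:class}
For a pairwise protocol on a connected graph with $n\ge3$, the following are equivalent.
\begin{enumerate}[(a)]
\item The law of $\pi$ is the same for all schedules.
\item The law of $\pi$ is the same for all schedules that draw the edges independently of the past with fixed positive probabilities.
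\item There is $a\in(0,\infty]$ such that $\mu_{ij}=\Beta(a,a)$ for every edge.
\end{enumerate}
In that case $\pi\sim\Dir(a)$. If on each edge $(u,v)$ takes only two values $(q,0)$ and $(0,q')$, with $q,q'\in(0,1)$, then these statements hold if and only if $q+q'=1$ on every edge.
\end{theorem}

Thus asymmetric gossip with a common weight $q\neq1/2$ can be steered on every connected graph with $n\geq3$. The next two theorems limit the steering. They need a restriction on simultaneous updates: if one agent broadcasts to all others with weight $1/2$ in the first round, then its final weight is at least $1/2$.

\begin{assumption}[Locality]\label{as:loc}
There is $\gamma\in(0,1)$ such that all $w_{ii}(t)\ge\gamma$ almost surely. For each $t$, either $W(t)$ almost surely differs from $I$ in at most one row, or its rows are conditionally independent given $\F(t-1)$.
\end{assumption}

Define
\[a(\gamma)=\begin{cases}\gamma/(1-\gamma),&\gamma\le1/2,\\ \log2/\log(1/\gamma),&\gamma>1/2.\end{cases}\]

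\begin{theorem}\label{thm:conc}
Suppose that Assumptions~\ref{as:bal} and \ref{as:loc} hold and that the network reaches consensus.
\begin{enumerate}[(a)]
\item If every $\hat W(t)$ is symmetric, then for every non-empty closed convex set $\K\subseteq\Delta$,
\begin{align}\label{eq:sanov}
\Pr(\pi\in\K)\le\max_{p\in\K}\prod_{i=1}^n(np_i)^{a(\gamma)}.
\end{align}
For each $\gamma$, this statement becomes false if $a(\gamma)$ is replaced by a larger constant.
\item Without symmetry, for all $y\in[0,1]^n$ and $\delta>0$, with $\sigma^2=V(y)/n$,
\[\Pr(\pi^Ty\ge\bar y+\delta)\le\exp\left(-\frac{\gamma n\delta^2}{16(\sigma^2+\delta)}\right).\]
\item If every $\hat W(t)$ is symmetric, $\gamma\ge1/2$, and at most one agent updates per round, then $\E[\phi(\pi)]\le\E[\phi(U)]$ for every continuous convex $\phi$, where $U$ is uniform on $\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:clt}
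Fix $q\in(0,1)$ and let $\theta=q/(1-q)$. Suppose that Assumption~\ref{as:bal} holds, that the network reaches consensus, and that each $W(t)$ has the form $I+qe_i(e_j-e_i)^T$ for some random $i,j$. Let $\sum_iy_i=0$ and $\sum_iy_i^2=1$, and let $Z$ be standard normal. Then
\[\big|\E[\phi(n\pi^Ty)]-\E[\phi(\sqrt\theta Z)]\big|\le C_q\sum_{i=1}^n|y_i|^3\]
for every $\phi\in C^4(\R)$ whose derivatives of orders $2$, $3$ and $4$ are bounded by one. The constant $C_q$ depends only on $q$.
\end{theorem}

We now return to $z^*$. The subgradient flow $\dot\zeta\in-\frac1n\partial F(\zeta)$ has a unique solution from each initial point, the distance between two solutions is non-increasing, and every solution converges to a point of $\mathcal Z$ \cite{Bre,Bru}. Let $\Gamma(z)$ be the limit of the solution that starts at $z$. The map $\Gamma$ is $1$-Lipschitz and depends only on $F$.

\begin{theorem}\label{thm:opt}
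Under Assumptions~\ref{as:bal}--\ref{as:obj}, let $\xi=\sum_i\pi_i\bx_i(0)$. Then
\[\E\big[\|z^*-\Gamma(\xi)\|^2\big]\le CL^2A\log\left(2+\frac{V(\bx(0))}{L^2A}\right),\]
where $C$ depends only on $n$, $B$ and $\gamma$. If $P$ is an orthogonal projection with $f_i(z)=f_i(z-Pz)$ for all $i$ and $z$, then $Pz^*=P\xi$ almost surely.
\end{theorem}

We discuss three implications before turning to the proofs.

\textbf{1. Token and gossip algorithms}: Theorem~\ref{thm:exact} determines the law of $\pi$ in the leading example of \cite{AT}.

\begin{example}
The holder of a token picks a random neighbor in a connected graph. A fair coin decides which of the two moves to their midpoint and takes the token. This is a splitting network that uses every edge infinitely often, so $\pi$ is uniform. In particular,
\[\Pr(\pi_i>s)=(1-s)^{n-1},\qquad 0\le s\le1,\]
whether $i$ is the first holder of the token, a hub, or the far end of a path. For distinct scalar initial values, the density of $\xi$ is the B-spline with these values as knots \cite{CS}. Equivalently, $\xi$ is an exact draw from the Bayesian bootstrap of their mean \cite{Rub}. The same holds, on every connected graph, for the EdgeModel of \cite{BCG} with weight $1/2$.
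\end{example}

Unequal rates can be handled by a local choice of weights. Suppose that at most one message is delivered per round, and that on each edge $i$ hears $j$ with conditional probability $c_{ij}>0$. If $i$ gives the message the weight $c_{ji}/(c_{ij}+c_{ji})$, as in Barker's acceptance rule, then the network is splitting.

\textbf{2. Accuracy under link-failure}: As in \cite{AT}, start from doubly stochastic matrices and move the weight of each failed link to the diagonal. Suppose that the links fail conditionally independently, with a common probability that may depend on the past, and that consensus is reached. If the diagonal entries are at least $\gamma$, Theorem~\ref{thm:conc}-(b) applies. For symmetric matrices, \eqref{eq:sanov} and Pinsker's inequality give
\[\Pr(\pi^Ty\ge\bar y+\delta)\le\exp(-2a(\gamma)n\delta^2),\qquad y\in[0,1]^n.\]
For $\gamma=1/2$, this is Hoeffding's bound for the mean of $n$ independent samples, and it holds on every graph. The variance bound of \cite{FH} gives $O(1/(n\delta^2))$, for i.i.d.\ networks. Also, since $\prod_jnp_j\le np_i\exp(1-np_i)$, both $\Pr(n\pi_i\ge s)$ for $s\ge1$ and $\Pr(n\pi_i\le s)$ for $0\le s\le1$ are at most $(s\exp(1-s))^{a(\gamma)}$. So a scheduler is unlikely to make an agent either dominant or negligible.

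\textbf{3. The selected optimizer}: Run the token algorithm with step-sizes $\epsilon\alpha(t)$. By Theorems~\ref{thm:exact} and \ref{thm:opt}, as $\epsilon\to0$, the optimizer $z^*$ converges in law to $\Gamma(\sum_iU_i\bx_i(0))$ with $U$ uniform on $\Delta$. This law does not involve the graph. For $m=1$, it is the law of $\xi$ clipped to the interval $\mathcal Z$. In directions along which all $f_i$ are constant, as in overparameterized regression, the description is exact for every step-size sequence.

\section{Exact Laws for the Autonomous Averaging Dynamics}\label{sec:exact}
In this section and the next, we study $y(t)=W(t)y(t-1)$ in $\R^n$. When we consider a single step, we write $W=W(t)$, $y=y(t-1)$ and $\E_t=\E[\,\cdot\mid\F(t-1)]$. Under Assumption~\ref{as:bal}, every continuous $h$ satisfies
\begin{align}\label{eq:loss}
\sum_ih(y_i)-\E_t\Big[\sum_ih((Wy)_i)\Big]=\E_t\Big[\sum_i\Big(\sum_jw_{ij}h(y_j)-h((Wy)_i)\Big)\Big].
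\end{align}
For convex $h$, the right-hand side is non-negative. For $h(x)=x^2$, it equals $\sum_{i<j}\E_t[(W^TW)_{ij}](y_i-y_j)^2$. This family of Lyapunov functions and the following criterion go back to \cite{TN,TL}.

\begin{lemma}\label{lem:cons}
Let Assumption~\ref{as:bal} hold. Suppose that $\E_t[(W^T(t)W(t))_{ij}]\ge c\,\hat w_{ij}(t)$ for some constant $c>0$, all $t$ and all $i\neq j$. If the pairs $\{i,j\}$ with $\sum_t(\hat w_{ij}(t)+\hat w_{ji}(t))=\infty$ almost surely form a connected graph on $[n]$, then the network reaches consensus.
\end{lemma}
\pf See the Appendix.\qed

For i.i.d.\ matrices, it is standard to identify the law of $\pi$ by invariance \cite{CL,McK}. The same argument applies to dependent matrices when the invariance holds conditionally.

\begin{lemma}\label{lem:inv}
Suppose that the network reaches consensus. Let $U$ have law $\nu$ on $\Delta$ and be independent of the whole filtration. If, for every $t$, the conditional law of $W^T(t)U$ given $\F(t-1)$ is $\nu$, then every $\pi(s)$ has law $\nu$ and is independent of $\F(s)$.
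\end{lemma}
\pf For a continuous $\phi:\Delta\to\R$ and a row-stochastic matrix $X$, let
\begin{align}\label{eq:Psi}
\Psi(X)=\int\phi(X^Tu)\,\nu(du).
\end{align}
For $t>s$, the matrix $\Phi(t-1,s)$ is $\F(t-1)$-measurable, so
\[\E_t[\Psi(\Phi(t,s))]=\E_t\big[\phi(\Phi^T(t-1,s)W^T(t)U)\big]=\Psi(\Phi(t-1,s)).\]
This bounded martingale starts at $\int\phi\,d\nu$ and converges to $\Psi(e\pi^T(s))=\phi(\pi(s))$. Hence $\E[\phi(\pi(s))\mid\F(s)]=\int\phi\,d\nu$.\qed

\begin{lemma}\label{lem:tile}
Fix $p\in\Delta$, and let $W_r$ be the identity matrix with row $r$ replaced by $p^T$. If $r$ has law $p$ and $U$ is independent and uniform on $\Delta$, then $W_r^TU$ is uniform on $\Delta$.
\end{lemma}
\pf Let $p_r>0$. The equation $v=W_r^Tu$ has the unique solution $u_r=v_r/p_r$ and $u_j=v_j-p_jv_r/p_r$ for $j\ne r$. Therefore $W_r^T$ is an affine bijection from $\Delta$ onto
\[\Delta_r=\Big\{v\in\Delta\ \Big|\ v_r/p_r=\min_{j:\,p_j>0}v_j/p_j\Big\}.\]
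It maps the pyramid with apex $0$ and base $\Delta$ onto the pyramid with base $\Delta_r$, which has the same height. So $\Delta_r$ has relative volume $\det W_r=p_r$. The sets $\Delta_r$ cover $\Delta$ and overlap in null sets. Hence the mixture of their uniform laws with weights $p_r$ is uniform on $\Delta$.\qed

{\it Proof of Theorem~\ref{thm:exact}:} For $i\neq j$, we have $(W^T(t)W(t))_{ij}=p_i(t)p_j(t)$, whose conditional mean is $\hat w_{ij}(t)$. By L\'evy's extension of the Borel--Cantelli lemma, $\sum_tp_i(t)p_j(t)$ and $\sum_t\hat w_{ij}(t)$ almost surely diverge together. Thus Lemma~\ref{lem:cons} applies with $c=1$. Lemma~\ref{lem:tile}, applied conditionally on $\F(t-1)$ and $p(t)$, verifies the hypothesis of Lemma~\ref{lem:inv} for the uniform law.\qed

For the converse, we need a characterization of the Dirichlet law that uses only the edges of a graph. It is a variant of the characterizations by neutrality \cite{Fab}, and the end of its proof follows Johnson's sufficientness argument \cite{Zab}.

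\begin{lemma}\label{lem:dir}
Let $G$ be a connected graph on $[n]$, $n\ge3$, and let $\pi\in\Delta$ be random with mean $e/n$. Suppose that for every edge $\{i,j\}$ there is a random $R\in(0,1)$, independent of $\pi$, such that replacing $(\pi_i,\pi_j)$ by $(\pi_i+\pi_j)(R,1-R)$ preserves the law of $\pi$. Then $\pi\sim\Dir(a)$ for some $a\in(0,\infty]$.
\end{lemma}
\pf Almost surely, the two coordinates on an edge are both zero or both positive. By connectivity, all coordinates are positive. For $k\in\mathbb Z_{\geq0}^n$, we can therefore define
\[M(k)=\E\Big[\prod_\ell\pi_\ell^{k_\ell}\Big]>0,\qquad m_i(k)=\frac{M(k+e_i)}{M(k)},\qquad H_{i\ell}(k)=\frac{m_i(k+e_\ell)}{m_i(k)}\quad(i\ne\ell).\]
Then $\sum_im_i(k)=1$, $m_i(0)=1/n$ and $H_{i\ell}=H_{\ell i}$. For an edge $\{i,j\}$, the hypothesis gives
\[M(k)=\E\big[R^{k_i}(1-R)^{k_j}\big]\,\E\Big[(\pi_i+\pi_j)^{k_i+k_j}\prod_{\ell\ne i,j}\pi_\ell^{k_\ell}\Big].\]
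Hence $m_i(k)/m_j(k)$ depends only on $(k_i,k_j)$. Equivalently, $H_{i\ell}=H_{j\ell}$ for all $\ell\notin\{i,j\}$.

Any two-element subset of $[n]$ can be turned into any other by repeatedly moving one element along an edge to an unoccupied vertex. To see this, take a spanning tree, move the elements off one of its leaves, delete that leaf, and use induction. So all the functions $H_{i\ell}$ coincide. Consequently, for \emph{every} pair $i\ne j$, the ratio $m_i(k)/m_j(k)$ is a function $\rho_{ij}(k_i,k_j)$.

For distinct $i,j,\ell$, we have $\rho_{ij}(k_i,k_j)=\rho_{i\ell}(k_i,0)/\rho_{j\ell}(k_j,0)$. Taking $k_j=0$ shows that $b_i(k_i)\triangleq\rho_{i\ell}(k_i,0)$ does not depend on $\ell$. It follows that
\[m_i(k)=\frac{b_i(k_i)}{D(k)},\qquad D(k)=\sum_\ell b_\ell(k_\ell),\qquad b_i(0)=1.\]
Now $H_{i\ell}(k)=D(k)/D(k+e_\ell)$, and the symmetry of $H$ gives
\[b_i(k_i+1)-b_i(k_i)=b_\ell(k_\ell+1)-b_\ell(k_\ell)\]
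for all $i\neq\ell$ and all $k_i,k_\ell$. So all these increments equal one constant $c$, and $c\ge0$ because the $b_i$ are positive. We obtain $m_i(k)=(1+ck_i)/(n+c\sum_\ell k_\ell)$. These are the moment ratios of $\Dir(1/c)$, and moments determine a law on $\Delta$.\qed

{\it Proof of Theorem~\ref{thm:class}:} On the active edge, $(W^TW)_{ij}=u(1-u)+v(1-v)$, which has positive mean. There are finitely many edges, and each is used infinitely often. So Lemma~\ref{lem:cons} and L\'evy's lemma give consensus for every schedule.

The map \eqref{eq:R} has slope $1-u-v$, and $\E|1-u-v|<1$. Hence $\mu_{ij}$ is unique, and the iterates of \eqref{eq:R} converge to it in law from every starting point. Since $u<1$, the image of $R$ is zero only if $R=v=0$. Thus $\mu_{ij}(\{0\})=\mu_{ij}(\{0\})\Pr(v=0)$, which forces $\mu_{ij}(\{0\})=0$. Likewise $\mu_{ij}(\{1\})=0$.

Let $Q_{ij}$ be the Markov kernel $p\mapsto W^Tp$ on $\Delta$ given by one activation of $\{i,j\}$. It applies \eqref{eq:R} to $p_i/(p_i+p_j)$ and fixes the coordinates outside $\{i,j\}$.

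Assume (c). Under $\Dir(a)$, the ratio $p_i/(p_i+p_j)$ has law $\Beta(a,a)$ and is independent of the coordinates outside $\{i,j\}$. So every $Q_{ij}$ preserves $\Dir(a)$, and Lemma~\ref{lem:inv} gives (a) with $\pi\sim\Dir(a)$. Clearly (a) implies (b).

Assume (b), and let $\nu$ be the common law. For edge probabilities $c_{ij}>0$, the matrices are i.i.d.\ and $\pi(0)=W^T(1)\pi(1)$. Hence $\nu=\sum c_{ij}\,\nu Q_{ij}$. Letting one $c_{ij}$ tend to one gives $\nu=\nu Q_{ij}$ for each edge. Iterating $Q_{ij}$ and passing to the limit shows that $\nu$ satisfies the hypothesis of Lemma~\ref{lem:dir} with $R\sim\mu_{ij}$. So $\nu=\Dir(a)$. Since $\mu_{ij}$ is the law of $\pi_i/(\pi_i+\pi_j)$, (c) follows.

For the last statement, let $b$ be the probability of $(q,0)$, so that $bq=(1-b)q'$. If $q+q'=1$, then $b=1-q$, the update is the splitting step with $p=(1-q)e_i+qe_j$, and Theorem~\ref{thm:exact} applies. Conversely, assume (c). Since $u\ne v$, the point $1/2$ is not fixed by \eqref{eq:R}, so $a<\infty$. The two maps are $R\mapsto(1-q)R$ and $R\mapsto q'+(1-q')R$, and only the first takes values below $q'$. Comparing densities at small $x>0$ gives
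\[(1-x)^{a-1}=b(1-q)^{-a}\Big(1-\frac{x}{1-q}\Big)^{a-1}.\]
This forces $a=1$ and $b=1-q$. Hence $q'=bq/(1-b)=1-q$.\qed

\section{Concentration and Gaussian Limit}\label{sec:conc}
The variance bound of \cite{FH} comes from a quadratic supermartingale. To obtain exponential bounds, we use products instead.

\begin{lemma}\label{lem:prod}
Assume the hypotheses of Theorem~\ref{thm:conc}. Let $\psi$ be positive, continuous and convex on a compact interval $\mathcal I$, and let
\[\kappa(x,x')=\frac{\psi(\gamma x+(1-\gamma)x')}{\psi(x)}-1.\]
Suppose that almost surely $\sum_{i,j}\hat w_{ij}(t)\kappa(y_i,y_j)\le0$ for all $t$ and all $y\in\mathcal I^n$. Then $\E[\psi(\pi^Ty)^n]\le\prod_i\psi(y_i)$ for all $y\in\mathcal I^n$.
\end{lemma}
\pf Since $w_{ii}\ge\gamma$, the number $(Wy)_i$ is a convex combination of $y_i$ and the points $\gamma y_i+(1-\gamma)y_j$, $j\neq i$, the latter with coefficients $w_{ij}/(1-\gamma)$. Therefore
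\[X_i\triangleq\frac{\psi((Wy)_i)}{\psi(y_i)}-1\le\frac1{1-\gamma}\sum_jw_{ij}\kappa(y_i,y_j),\]
and $\sum_i\E_t[X_i]\le0$. If at most one agent updates, then $\prod_i(1+X_i)=1+\sum_iX_i$. If the rows are conditionally independent, then
\[\E_t\Big[\prod_i(1+X_i)\Big]=\prod_i(1+\E_t[X_i])\le\exp\Big(\sum_i\E_t[X_i]\Big).\]
In both cases $\E_t[\prod_i(1+X_i)]\le1$. So $\prod_i\psi(y_i(t))$ is a bounded supermartingale, and its limit is $\psi(\pi^Ty(0))^n$.\qed

We will take $\psi(x)=x^{-a}$. This choice is suggested by the classical identity $\E[(U^Ty)^{-an}]=\prod_iy_i^{-a}$ for $U\sim\Dir(a)$. The resulting bound \eqref{eq:sanov} has the form of the large deviation rate of Dirichlet laws \cite{GO}.

\begin{lemma}\label{lem:scalar}
For $a=a(\gamma)$ and all $x,x'>0$,
\[\Big(\frac{x}{\gamma x+(1-\gamma)x'}\Big)^a+\Big(\frac{x'}{\gamma x'+(1-\gamma)x}\Big)^a\le2.\]
\end{lemma}
\pf See the Appendix.\qed

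We prove Theorem~\ref{thm:clt} first, since it is used to show that $a(\gamma)$ is optimal. The proof combines the quadratic form of \cite{FH} with Lindeberg's method.

{\it Proof of Theorem~\ref{thm:clt}:} Let $y(0)=y$, $S(t)=\sum_iy_i(t)$, $Q(t)=\sum_iy_i^2(t)$ and $\beta_3=\sum_i|y_i(0)|^3$. For the step with $W(t)=I+qe_i(e_j-e_i)^T$, put
\[d_t=y_j(t-1)-y_i(t-1),\qquad M_t=|y_i(t-1)|+|y_j(t-1)|\le2.\]
Let $\sigma_t=qd_t$ and $\tau_t$ be the increments of $S$ and $Q$. Then $|\sigma_t|\le|d_t|\le M_t$ and $|\tau_t|\le2|d_t|M_t$. By \eqref{eq:loss}, $\E_t[\sigma_t]=0$ and $\E_t[\tau_t]=-q(1-q)\E_t[d_t^2]$. Hence
\begin{align}\label{eq:mart}
\E_t[\sigma_t]=0,\qquad\E_t[\sigma_t^2+\theta\tau_t]=0.
\end{align}
For $h(x)=|x|^3$, the expression under the expectation on the right of \eqref{eq:loss} is
\[6d_t^2\int_0^1\min\{(1-q)s,\,q(1-s)\}\,|(1-s)y_i+sy_j|\,ds.\]
The integral is a norm of $(y_i,y_j)\in\R^2$, so the expression is at least $c_qd_t^2M_t$ for some $c_q>0$. Summing \eqref{eq:loss} over time gives
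\begin{align}\label{eq:cubic}
\sum_t\E[d_t^2M_t]\le\beta_3/c_q.
\end{align}

Let $H(s,v)=\E[\phi(s+\sqrt{\theta v}Z)]$ for $v\ge0$. Then $H_v=\frac\theta2H_{ss}$, and $H_{ss}$, $H_{sss}$, $H_{sv}$ and $H_{vv}$ are bounded in terms of $q$. By Taylor's formula, the increment of $H(S(t),Q(t))$ is
\[H_s\sigma_t+\tfrac12H_{ss}(\sigma_t^2+\theta\tau_t)+O_q(|\sigma_t|^3+|\sigma_t\tau_t|+\tau_t^2),\]
with the derivatives evaluated at $(S(t-1),Q(t-1))$. The first two terms have mean zero by \eqref{eq:mart}, and the remainder is $O_q(d_t^2M_t)$. With $\xi=\pi^Ty$, we have $(S(t),Q(t))\to(n\xi,n\xi^2)$ boundedly. So \eqref{eq:cubic} gives
\[|\E[H(n\xi,n\xi^2)]-H(0,1)|=O_q(\beta_3).\]
Finally, $S^2+\theta Q$ is a martingale by \eqref{eq:mart}, and thus $(n^2+\theta n)\E[\xi^2]=\theta$. Since $|H(s,v)-\phi(s)|\le\theta v/2$, replacing $H(n\xi,n\xi^2)$ by $\phi(n\xi)$ changes the expectation by at most $\theta^2/(2n)$. This is $O_q(\beta_3)$, because $\beta_3\ge n^{-1/2}$.\qed

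{\it Proof of Theorem~\ref{thm:conc}:} Let $a=a(\gamma)$ and $q=1-\gamma$.

(a) For $\psi(x)=x^{-a}$, Lemma~\ref{lem:scalar} states that $\kappa(x,x')+\kappa(x',x)\le0$. As $\hat W(t)$ is symmetric, Lemma~\ref{lem:prod} gives
\[\E[(\pi^Ty)^{-an}]\le\prod_iy_i^{-a},\qquad y\in(0,\infty)^n.\]
Suppose that $\K$ contains a positive vector, and let $p^*$ maximize $\sum_i\log p_i$ over $\K$. First-order optimality gives $\sum_ip_i/p_i^*\le n$ for all $p\in\K$. With $y_i=1/(np_i^*)$, the event $\pi\in\K$ therefore implies $\pi^Ty\le1$, and Markov's inequality gives \eqref{eq:sanov}. If $\K$ contains no positive vector, then by convexity it lies in a face $\{p_i=0\}$. In that case we apply the bound to $\{p_i\le\epsilon\}$ and let $\epsilon\to0$.

Now suppose that \eqref{eq:sanov} always holds with an exponent $a'>0$. Consider the i.i.d.\ network $W(t)=I+qe_i(e_j-e_i)^T$, where $(i,j)$ is a uniform ordered pair of distinct agents. For $n=2$, agent $1$ is the receiver in each of the first $k$ rounds with probability $2^{-k}$, and then $\pi_1\le\gamma^k$. So $2^{-k}\le(4\gamma^k)^{a'}$ for all $k$, which gives $a'\le\log2/\log(1/\gamma)$.

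For even $n$, let half of the $y_i$ equal $n^{-1/2}$ and the others $-n^{-1/2}$. For $0<s<\sqrt n$ and $\K=\{p\in\Delta\mid np^Ty\ge s\}$, we have $\max_\K\prod_inp_i=(1-s^2/n)^{n/2}$. By Theorem~\ref{thm:clt}, $n\pi^Ty$ converges in law to $\sqrt{q/\gamma}\,Z$ as $n\to\infty$. Hence $\Pr(\sqrt{q/\gamma}\,Z\ge s)\le\exp(-a's^2/2)$ for all $s>0$, which gives $a'\le\gamma/q$. Thus $a'\le a(\gamma)$.

(b) Subtract $\bar y$ from all the values. They now lie in an interval $\mathcal I\subseteq[-1,1]$ of length one. For $0<\lambda\le\gamma/8$, let $h(x)=\lambda x+4\lambda^2x^2/\gamma$ and $\psi=\exp(h)$. Then $|h'|\le2\lambda$ on $\mathcal I$. For $x,x'\in\mathcal I$, put $s=q(h(x')-h(x))$, so that $|s|\le2q\lambda|x-x'|\le1/4$. Since $h$ is quadratic,
\[1+\kappa(x,x')=\exp\big(s-4q\lambda^2(x-x')^2\big)\le\exp(s-s^2)\le1+s.\]
As $\hat W(t)$ is doubly stochastic, $\sum_{i,j}\hat w_{ij}(t)(h(y_j)-h(y_i))=0$. So Lemma~\ref{lem:prod} applies and gives
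\[\E[\exp(n\lambda\pi^Ty)]\le\exp(4n\lambda^2\sigma^2/\gamma).\]
Markov's inequality with $\lambda=\gamma\delta/(8(\sigma^2+\delta))$ proves the claim.

(c) Define $\Psi$ by \eqref{eq:Psi} with $\nu$ uniform. It is a convex function of $X$. Let $J_{ij}=I+\frac12e_i(e_j-e_i)^T$. By Lemma~\ref{lem:tile}, $\Psi(J_{ij}X)+\Psi(J_{ji}X)=2\Psi(X)$. Since $\sum_{i\ne j}w_{ij}\le1/2$, the matrix $W=I+\sum_{i\ne j}2w_{ij}(J_{ij}-I)$ is a convex combination of $I$ and the $J_{ij}$. For $X=\Phi(t-1,0)$, the symmetry of $\hat W(t)$ therefore gives
\[\E_t[\Psi(WX)]\le\Psi(X)+\sum_{i\ne j}2\hat w_{ij}(t)\big(\Psi(J_{ij}X)-\Psi(X)\big)=\Psi(X).\]
The bounded supermartingale $\Psi(\Phi(t,0))$ starts at $\E[\phi(U)]$ and converges to $\phi(\pi)$.\qed

\section{The Limit Point of the Main Dynamics}\label{sec:opt}
We now compare \eqref{eq:main} with the subgradient flow, uniformly in time. For centralized iterations, such comparisons are classical \cite{PS}. We use the following form of the geometric mixing estimate of \cite{AT}. In this section, $C$ denotes constants that depend only on $n$, $B$ and $\gamma$.

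\begin{lemma}\label{lem:mix}
Under Assumptions~\ref{as:bal} and \ref{as:con}, the network reaches consensus. Moreover, there is $\rho=\rho(n,B,\gamma)\in(0,1)$ such that $\E[V(\Phi(t,s)\by)]\le C\rho^{2(t-s)}\E[V(\by)]$ for all $t\ge s$ and all bounded $\F(s)$-measurable $\by$.
\end{lemma}
\pf See the Appendix.\qed

\begin{lemma}\label{lem:flow}
Under Assumptions~\ref{as:bal}--\ref{as:obj}, for every integer $N\ge0$,
\[\E\big[\|z^*-\Gamma(\bar\bx(N))\|^2\big]\le10L^2A+3\sum_{t\ge N}\E[V(\bx(t))].\]
\end{lemma}
\pf Let $f=F/n$, and let $\zeta$ be the flow started at $\bar\bx(N)$. For $t\ge N$, put
\[\zeta_t=\zeta\Big(\sum_{s=N}^{t-1}\alpha(s)\Big),\qquad h_t=\frac{\zeta_t-\zeta_{t+1}}{\alpha(t)},\qquad\delta_t=\bar\bx(t)-\zeta_t.\]
Both $\zeta_t$ and $h_t$ are $\F(N)$-measurable. The vector $h_t$ is an average of subgradients of $f$ at points within distance $L\alpha(t)$ of $\zeta_t$. From \eqref{eq:main},
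\[\delta_{t+1}=\delta_t-\alpha(t)(\bar\bg(t)-h_t)+\eta_{t+1},\qquad\eta_{t+1}=\tfrac1ne^TW(t+1)\bx(t)-\bar\bx(t).\]
Assumption~\ref{as:bal} gives $\E[\eta_{t+1}\mid\F(t)]=0$. Since $\frac1ne^TW(t+1)$ is a stochastic vector, $\|\eta_{t+1}\|^2\le V(\bx(t))$.

If $\varphi$ is convex and $L$-Lipschitz and $g\in\partial\varphi(z')$, then $\langle g,z-w\rangle\ge\varphi(z)-\varphi(w)-2L\|z-z'\|$ for all $z,w$. Applying this to each $f_i$ and to $f$, we get
\begin{align*}
\langle\bar\bg(t),\delta_t\rangle&\ge f(\bar\bx(t))-f(\zeta_t)-2L\sqrt{V(\bx(t))},\\
\langle h_t,-\delta_t\rangle&\ge f(\zeta_t)-f(\bar\bx(t))-2L^2\alpha(t).
\end{align*}
We add these inequalities and use $\|\bar\bg(t)-h_t\|\le2L$ to obtain
\begin{align*}
\E[\|\delta_{t+1}\|^2\mid\F(t)]&\le\|\delta_t\|^2+4L\alpha(t)\sqrt{V(\bx(t))}+8L^2\alpha^2(t)+V(\bx(t))\\
&\le\|\delta_t\|^2+10L^2\alpha^2(t)+3V(\bx(t)).
\end{align*}
Now $\delta_N=0$, and $\delta_t\to z^*-\Gamma(\bar\bx(N))$ almost surely because $\sum_t\alpha(t)=\infty$. Fatou's lemma gives the result.\qed

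{\it Proof of Theorem~\ref{thm:opt}:} Let $V_0=V(\bx(0))$. The solution of \eqref{eq:main} is
\begin{align}\label{eq:sol}
\bx(t)=\Phi(t,0)\bx(0)-\sum_{s<t}\alpha(s)\Phi(t,s+1)\bg(s).
\end{align}
The function $\sqrt V$ is a seminorm and $V(\bg(s))\le nL^2$. By Lemma~\ref{lem:mix} and Minkowski's inequality,
\[\sqrt{\E[V(\bx(t))]}\le C\rho^t\sqrt{V_0}+CL\sum_{s<t}\rho^{t-s-1}\alpha(s).\]
Young's convolution inequality then gives $\sum_{t\ge N}\E[V(\bx(t))]\le C(\rho^{2N}V_0+L^2A)$.

Let $\by=\Phi(N,0)\bx(0)$. By \eqref{eq:sol}, $\|\bar\bx(N)-\bar\by\|\le L\sum_{s<N}\alpha(s)\le L\sqrt{NA}$. Also $\xi=\sum_i\pi_i(N)\by_i$, so $\|\xi-\bar\by\|^2\le V(\by)$. Since $\Gamma$ is $1$-Lipschitz, Lemmas~\ref{lem:mix} and \ref{lem:flow} yield
\[\E\big[\|z^*-\Gamma(\xi)\|^2\big]\le C\big((N+1)L^2A+\rho^{2N}V_0\big).\]
The first claim follows by taking the least $N\ge0$ with $\rho^{2N}V_0\le L^2A$.

For the second claim, each $f_i$ is constant along the range of $P$, so $P\bg_i(s)=0$. We apply $P$ to every entry of \eqref{eq:sol} and let $t\to\infty$.\qed

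The order $A$ cannot be improved. Consider the token algorithm with $n=2$, $f_1(z)=z$, $f_2(z)=-z$ and $\bx(0)=0$, so that $\Gamma(\xi)=0$. The gap $d(t)=\bx_2(t)-\bx_1(t)$ satisfies $d(t+1)=d(t)/2+2\alpha(t)$, and $\bar\bx(t)$ is a martingale with increments $\pm d(t)/4$. Hence $\E[(z^*)^2]=\sum_td^2(t)/16\ge A/4$.

\section{Conclusion and Future Research}\label{sec:end}
We found the exact law of the consensus weights for splitting networks, including the token algorithm of \cite{AT}, and determined the balanced pairwise protocols whose weights cannot be steered. For other local protocols, we proved exponential bounds that hold under every schedule. The weights determine the selected optimizer exactly along flat directions, and in all directions as the step-sizes vanish.

We have not found the optimal exponent without symmetry of the mean network, and the constant in Theorem~\ref{thm:conc}-(b) is not optimized. It would also be interesting to know whether the logarithm in Theorem~\ref{thm:opt} is needed, and which schedules steer asymmetric gossip the most when $q\ne1/2$.

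\appendix
\section*{Appendix}
{\it Proof of Lemma~\ref{lem:cons}:} Fix $s$ and $\ell$, and let $y(t)=\Phi(t,s)e_\ell\in[0,1]^n$. By \eqref{eq:loss}, the power sums $\sum_iy_i^k(t)$, $k\in[n]$, are bounded supermartingales. So they converge almost surely, and hence so does the multiset of the entries of $y(t)$. In particular, each sequence $y_i(t)$ has finitely many limit points. Summing \eqref{eq:loss} for $h(x)=x^2$ and using the hypothesis, we get
\[\E\Big[\sum_{t>s}\sum_{i,j}\hat w_{ij}(t)(y_i(t-1)-y_j(t-1))^2\Big]<\infty.\]
By Jensen's inequality, this quantity bounds $\E[\sum_{t>s}\|y(t)-y(t-1)\|^2]$. So the increments tend to zero, and each $y_i(t)$ converges. The displayed sum is almost surely finite, so the limits of $y_i(t)$ and $y_j(t)$ agree whenever $\sum_t(\hat w_{ij}(t)+\hat w_{ji}(t))=\infty$. By connectivity, every column of $\Phi(t,s)$ converges to a multiple of $e$.\qed

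{\it Proof of Lemma~\ref{lem:scalar}:} By homogeneity and symmetry, we may take $x=1-s$ and $x'=1+s$ with $0\le s<1$. Let $b=1-2\gamma$. The left-hand side becomes
\[G(s)=\Big(\frac{1-s}{1+bs}\Big)^a+\Big(\frac{1+s}{1-bs}\Big)^a,\]
and $G'(s)$ has the sign of
\[\chi(s)=(a-1)\log\frac{1+s}{1-s}+(a+1)\log\frac{1+bs}{1-bs}.\]
We have $\chi(0)=0$, and $\chi'(s)$ has the sign of
\[(a-1)\frac{1-b^2s^2}{1-s^2}+(a+1)b,\]
where the fraction equals one at $s=0$ and increases with $s$. If $\gamma\le1/2$, then $a\le1$ and $(a-1)+(a+1)b=0$. So $\chi\le0$ and $G(s)\le G(0)=2$. If $\gamma>1/2$, then $a>1$. So $\chi'$, and hence $\chi$, can change sign only from negative to positive. Therefore $G(s)\le\max\{G(0),G(1)\}=\max\{2,\gamma^{-a}\}=2$.\qed

{\it Proof of Lemma~\ref{lem:mix}:} It suffices to treat scalar trajectories $y(t)$. Since $V(y)=\min_c\sum_i(y_i-c)^2$, identity \eqref{eq:loss} shows that $V(y(t))$ is a supermartingale. Let $s$ be a multiple of $B$, and put
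\[D=\sum_{t=s+1}^{s+B}\sum_{i,j}w_{ij}(t)(y_i(t-1)-y_j(t-1))^2.\]
We have $(W^TW)_{ij}\ge\gamma(w_{ij}+w_{ji})$ for $i\ne j$. So \eqref{eq:loss} with $h(x)=(x-\bar y(s))^2$ gives
\[\E[V(y(s+B))\mid\F(s)]\le V(y(s))-\gamma\,\E[D\mid\F(s)].\]
By the Cauchy--Schwarz and Jensen inequalities, $\|y(t)-y(s)\|^2\le BD$ for $s\le t\le s+B$. Hence
\[\sum_{t=s+1}^{s+B}\sum_{i,j}w_{ij}(t)(y_i(s)-y_j(s))^2\le2D+4nB^2D\le6nB^2D.\]
Consider the path in the tree of Assumption~\ref{as:con}, with directions ignored, between a largest and a smallest entry of $y(s)$. Its edges show that the conditional mean of the left-hand side given $\F(s)$ is at least
\[\frac\gamma n\big(\max_iy_i(s)-\min_iy_i(s)\big)^2\ge\frac{\gamma}{n^2}V(y(s)).\]
So each complete block multiplies $\E[V]$ by at most $1-\gamma^2/(6n^3B^2)$, which proves the estimate. Consensus follows because $\max_iy_i(t)$ and $\min_iy_i(t)$ are monotone.\qed

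\begin{thebibliography}{99}
\bibitem{AT} A. Aghajan and B. Touri. Distributed optimization over dependent random networks. arXiv:2010.01956, 2020.
\bibitem{BCG} P. Berenbrink, C. Cooper, C. Gava, D. Kohan Marzag\~ao, F. Mallmann-Trenn, T. Radzik, and N. Rivera. Distributed averaging in opinion dynamics. In {\em PODC}, 2023. arXiv:2211.17125.
\bibitem{Bre} H. Brezis. {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Bru} R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. {\em J. Funct. Anal.}, 18, 1975.
\bibitem{CL} J.-F. Chamayou and G. Letac. A transient random walk on stochastic matrices with Dirichlet distributions. {\em Ann. Probab.}, 22, 1994.
\bibitem{CBL} X. Chen, M.-A. Belabbas, and J. Liu. Gossip over holonomic graphs. arXiv:2102.08853, 2021.
\bibitem{CS} H. B. Curry and I. J. Schoenberg. On P\'olya frequency functions IV. {\em J. Analyse Math.}, 17, 1966.
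\bibitem{Fab} J. Fabius. Two characterizations of the Dirichlet distribution. {\em Ann. Statist.}, 1, 1973.
\bibitem{FZ} F. Fagnani and S. Zampieri. Asymmetric randomized gossip algorithms for consensus. In {\em IFAC World Congress}, 2008.
\bibitem{FH} P. Frasca and J. M. Hendrickx. On the mean square error of randomized averaging algorithms. {\em Automatica}, 49, 2013. arXiv:1111.4572.
\bibitem{GO} A. J. Ganesh and N. O'Connell. A large-deviation principle for Dirichlet posteriors. {\em Bernoulli}, 6, 2000.
\bibitem{IKR} S. Ispolatov, P. L. Krapivsky, and S. Redner. Wealth distributions in asset exchange models. {\em Eur. Phys. J. B}, 2, 1998.
\bibitem{KQS} S. Kim, M. Quattropani, and F. Sau. Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs. arXiv:2505.02400, 2025.
\bibitem{McK} S. McKinlay. A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits. {\em J. Appl. Probab.}, 51, 2014.
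\bibitem{MBF} G. Morral, P. Bianchi, and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956, 2014.
\bibitem{MZ} A. Muratov and S. Zuyev. Neighbour-dependent point shifts and random exchange models: invariance and attractors. {\em Bernoulli}, 23, 2017.
\bibitem{NO} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. {\em IEEE Trans. Automat. Control}, 54, 2009.
\bibitem{PS} J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. {\em J. Convex Anal.}, 17, 2010.
\bibitem{PTJ} V. M. Preciado, A. Tahbaz-Salehi, and A. Jadbabaie. On asymptotic consensus value in directed random networks. arXiv:1004.3527, 2010.
\bibitem{Rub} D. B. Rubin. The Bayesian bootstrap. {\em Ann. Statist.}, 9, 1981.
\bibitem{TJ} A. Tahbaz-Salehi and A. Jadbabaie. Consensus over ergodic stationary graph processes. {\em IEEE Trans. Automat. Control}, 55, 2010.
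\bibitem{TL} B. Touri and C. Langbort. On endogenous random consensus and averaging dynamics. arXiv:1401.3217, 2014.
\bibitem{TN} B. Touri and A. Nedi\'c. Product of random stochastic matrices. {\em IEEE Trans. Automat. Control}, 59, 2014.
\bibitem{Zab} S. L. Zabell. W. E. Johnson's ``sufficientness'' postulate. {\em Ann. Statist.}, 10, 1982.
\end{thebibliography}
\end{document}
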